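# RAY-SHAPED SETS AND GRADIENTS OF A-QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\subset\mathbb R^n$ be convex, and let $f$ be a continuously differentiable $A$-quasiconvex function. Kuroiwa, Popovici, and Suzuki ask whether $Y=\{x\mid\nabla f(x)\in\operatorname{int}A\}$ is convex. It need not be when $n\ge2$, and in this paper we study which sets occur. We show that a bounded $Y$ is *ray-shaped*: the whole space is covered by non-crossing rays, none of which enters $Y$. Our main result is a converse in the plane. A smooth Jordan domain is mapped onto a convex set by the gradient of a smooth strongly convex function if and only if it is ray-shaped with rays transversal to its boundary. We also express this condition as an explicit test. Transversality and smoothness of the function can be dropped if the boundary has finitely many inflections and the least total curvature of its arcs is not exactly $-\pi$. For such domains, the test decides whether there is a continuous optimal transport map from some bounded convex domain, for some densities bounded away from zero and infinity. The converse fails in $\mathbb R^3$.

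2020 *Mathematics Subject Classification.* 26B25, 52A30, 49Q22.

*Key words and phrases.* $A$-quasiconvexity, gradient image, ray-shaped set, close-to-convex domain, optimal transport.

## 1. Introduction

A quasiconvex function usually loses its quasiconvexity when a linear function is added. By a theorem of Crouzeix [7], only convex functions withstand all such perturbations. Intermediate notions arise when the perturbations are restricted. Given $A\subset\mathbb R^n$, one calls $f$ *$A$-quasiconvex* when $f-\langle v,\cdot\rangle$ is quasiconvex for all $v\in A$. This notion is due to Apetrii [1] and to Kuroiwa, Popovici, and Suzuki [12]. For balls centered at the origin, see also [2, 15].

If $A$ is convex and $f$ is a continuously differentiable $A$-quasiconvex function, then $f$ behaves like a convex function on
$$Y(f,A)=\{x\in\mathbb R^n\mid\nabla f(x)\in\operatorname{int}A\}.\tag{1.1}$$
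In [12, Section 4.3], the gradient is shown to be monotone on this set, and it is asked whether the set is convex. A simple example gives a negative answer for $n\ge2$. The problem behind the question is to find what replaces convexity. We will see that a nonempty bounded set (1.1) is the image of a convex set under the subdifferential of a convex function. Hence, we have to describe such images.

These images have been studied in optimal transport. For densities bounded away from zero and infinity, Caffarelli [5] shows that the optimal map onto a convex target is continuous. Ma, Trudinger, and Wang [14] show that a nonconvex target admits densities for which it is not. Some targets are bad for all densities. In the plane, Wolfson [17] and Urbas [16] obtain curvature obstructions to gradient diffeomorphisms. Chodosh, Jain, Lindsey, Panchev, and Rubinstein [6] prove that the optimal map from a convex domain is discontinuous if an arc of the target boundary has total curvature less than $-\pi$. To our knowledge, no necessary and sufficient condition has been given.

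On the other hand, the holomorphic analogue is classical. The images of convex domains under holomorphic maps whose derivative has positive real part are the close-to-convex domains. Kaplan [11] characterizes them by the same bound $-\pi$. By a theorem of Lewandowski [13], they are the domains of Biernacki [3], whose complements are unions of non-crossing rays.

In this paper, we show that for gradients the rays must cover the domain as well as its complement. We call such domains ray-shaped. This condition is necessary in every dimension (Theorem 3.3). For smooth Jordan domains, its transversal version characterizes the images of convex sets under gradients of smooth strongly convex functions (Theorem 3.9). There are exactly two obstructions: an arc of total curvature at most $-\pi$, and a point of the domain with no exit direction in the sense of Definition 3.4. In the absence of the first obstruction, three exit directions that positively span the plane at one point suffice for the construction.

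If the boundary has finitely many inflections and the least total curvature of its arcs is not $-\pi$, then nonsmooth functions give no further domains (Theorem 3.10). In this class, we therefore determine all sets (1.1). We also determine the targets of continuous optimal maps from bounded convex domains, for densities bounded away from zero and infinity. In these characterizations, the convex set is not prescribed.

The paper is arranged in the following way. Section 2 contains notation and cited results. In Section 3, we define ray-shaped sets and prove the characterizations. In Section 4, we return to the question of [12], compare our condition with close-to-convexity, treat optimal transport, and give a counterexample in dimension three.

## 2. Preliminaries

We write $\operatorname{cl}Y$, $\operatorname{int}Y$, $\operatorname{bd}Y$, and $\operatorname{co}Y$ for the closure, interior, boundary, and convex hull of $Y\subset\mathbb R^n$. The Fenchel conjugate of $f$ is $f^*$. The subdifferential of a convex function $g$ is $\partial g$, and $\partial g(U)=\bigcup_{v\in U}\partial g(v)$. Smooth means $C^\infty$. A function $f$ is *strongly convex* if $f-c\|\cdot\|^2$ is convex for some $c>0$. The gradient of a smooth strongly convex function on $\mathbb R^n$ is a diffeomorphism of $\mathbb R^n$.

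In the plane, put
$$e(\theta)=(\cos\theta,\sin\theta),\qquad\tau(\theta)=e(\theta+\pi/2).$$
A *smooth Jordan domain* is the bounded open set $Y$ enclosed by a smooth regular simple closed curve. Let $x(s)$, $s\in\mathbb R$, be the counterclockwise arclength parametrization of this curve, with period $L$. We write the outer unit normal at $x(s)$ as $\nu=e(\varphi(s))$, where $\varphi$ is smooth. We use the theorem of turning tangents.

**Proposition 2.1** ([10]). *For a positively oriented, piecewise smooth, simple closed curve without cusps, the total curvatures of the smooth arcs and the exterior angles add up to $2\pi$.*

In particular, $\varphi(s+L)=\varphi(s)+2\pi$. The least total curvature of a boundary arc is
$$\kappa(Y)=\min_{s\le r}\bigl(\varphi(r)-\varphi(s)\bigr).$$
Define
$$\alpha(s)=\max_{r\le s}\varphi(r)-\frac\pi2,\qquad\beta(s)=\min_{r\ge s}\varphi(r)+\frac\pi2.$$
These functions are continuous and nondecreasing, and they increase by $2\pi$ over a period. Moreover,
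$$\varphi-\frac\pi2\le\alpha,\qquad\beta\le\varphi+\frac\pi2,\qquad\min(\beta-\alpha)=\pi+\kappa(Y).\tag{2.1}$$
We say that $Y$ has *finitely many inflections* if $[0,L]$ splits into finitely many intervals on each of which $\varphi$ is monotone. This holds, for example, if the boundary is real analytic.

The next two results are needed only in Section 4.3.

**Proposition 2.2** ([4]). *Let probability densities be given on bounded open sets $U,Y\subset\mathbb R^n$, with $U$ convex. Up to null sets, exactly one gradient of a convex function on $U$ carries the first density to the second. It is the optimal map for the quadratic cost.*

**Proposition 2.3** (Aleksandrov and Heinz, see [8, Chapter 2]). *Let $g$ be a convex function on an open convex set $U\subset\mathbb R^2$. If there is $\lambda>0$ such that the Lebesgue measures satisfy $|\partial g(E)|\ge\lambda|E|$ for all Borel sets $E\subset U$, then $g$ is strictly convex.*

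## 3. Ray-shaped sets and their characterizations

In this section, we first prove a necessary condition in $\mathbb R^n$. We then prove its converse in the plane.

A *ray* is a set $\{a+te\mid t\ge0\}$, with vertex $a$ and unit direction $e$. Two rays *cross* if they have different directions and share a point which is the vertex of neither. A ray *enters* $Y$ if it contains a point outside $Y$ followed by a point of $Y$.

**Definition 3.1.** An open set $Y\subset\mathbb R^n$ is *ray-shaped* if $\mathbb R^n$ is the union of a family of rays, no two of which cross and none of which enters $Y$. A smooth Jordan domain is *transversally ray-shaped* if the family can be chosen so that $\langle e,\nu(y)\rangle>0$ whenever a ray of direction $e$ in the family contains $y\in\operatorname{bd}Y$.

Star-shaped sets correspond to the case in which all rays have the same vertex.

We begin by reducing (1.1) to convex functions. Statement (i) below is the familiar stationarity property of stably quasiconvex functions, see [2, 15].

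**Lemma 3.2.** *Let $A$ be convex, and let $f$ be a $C^1$ $A$-quasiconvex function on $\mathbb R^n$. Put $Y=Y(f,A)$ and $U=\operatorname{int}A$.*

(i) *Each $y\in\operatorname{cl}Y$ is a global minimizer of $f-\langle\nabla f(y),\cdot\rangle$.*

(ii) *If $Y$ is nonempty and bounded, then $U=\nabla f(Y)$, and $\partial f^*(v)=\{y\mid\nabla f(y)=v\}$ for $v\in U$. In particular, $U$ is bounded and $Y=\partial f^*(U)$.*

*Proof.* For (i), we may assume by continuity that $y\in Y$. Let $v=\nabla f(y)$, and suppose that $f(z)-f(y)<\langle v,z-y\rangle$ for some $z$. For small $\varepsilon>0$, the vector $w=v-\varepsilon(z-y)$ belongs to $A$, and $f-\langle w,\cdot\rangle$ is smaller at $z$ than at $y$. Its derivative at $y$ in the direction $z-y$ is positive. This contradicts quasiconvexity.

We turn to (ii). For $v\in U$, the set $M(v)=\{y\mid\nabla f(y)=v\}\subset Y$ is the set of minimizers of $f-\langle v,\cdot\rangle$, so it is convex. If it is nonempty, then $f-\langle v,\cdot\rangle$ is strictly larger on the compact set $\operatorname{bd}Y$ than on $M(v)$. Hence, for $w$ near $v$, the minimum of $f-\langle w,\cdot\rangle$ over $\operatorname{cl}Y$ is attained in $Y$.

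Thus $\nabla f(Y)$ is open. It also equals $U\cap\nabla f(\operatorname{cl}Y)$, which is closed in $U$. Therefore $\nabla f(Y)=U$, and
$$f^*(v)=\max_{y\in\operatorname{cl}Y}\bigl(\langle v,y\rangle-f(y)\bigr)\qquad(v\in U).$$
The formula for the subdifferential of a maximum gives $\partial f^*(v)=\operatorname{co}M(v)=M(v)$. □

**Theorem 3.3.** *Let $g$ be a real-valued convex function on a nonempty bounded open convex set $U\subset\mathbb R^n$. If $Y=\partial g(U)$ is bounded and open, then $Y$ is ray-shaped. In particular, if $A$ is convex, $f$ is a $C^1$ $A$-quasiconvex function, and $Y(f,A)$ is bounded, then $Y(f,A)$ is ray-shaped.*

*Proof.* The function $g$ is Lipschitz, so it extends continuously to $\operatorname{cl}U$. Put
$$h(z)=\max_{v\in\operatorname{cl}U}\bigl(\langle v,z\rangle-g(v)\bigr).$$
The set of maximizers is $\partial h(z)$. It meets $U$ if and only if $z\in Y$. We claim that
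$$\partial h(z)\subset U\ \text{ for }z\in Y,\qquad\partial h(z)\subset\operatorname{bd}U\ \text{ for }z\notin Y.\tag{3.1}$$
Only the first inclusion needs proof. Suppose that $z\in Y$ and $v\in\partial h(z)\cap\operatorname{bd}U$. Let $N$ be an outer unit normal of $U$ at $v$. For small $t>0$, there is $w\in U\cap\partial h(z+tN)$, since $Y$ is open. Monotonicity gives $\langle w-v,N\rangle\ge0$, which is impossible for $w\in U$.

For $v\in\operatorname{bd}U$, let $K(v)$ be the normal cone of $\operatorname{cl}U$ at $v$. Choose a unit vector $N(v)$ in its relative interior, in a way that depends only on the cone. Define
$$C(v)=\{z\mid\langle v,z\rangle-g(v)\ge\langle w,z\rangle-g(w)\ \text{ for all }w\in\operatorname{bd}U\}.$$
These closed convex sets cover $\mathbb R^n$. If $z\in C(v)$, then $z+tN(v)\in C(v)$ for $t\ge0$. This fails for large negative $t$, because $\langle N(v),v-w\rangle>0$ for some $w\in\operatorname{bd}U$. Hence $C(v)$ is a union of maximal rays of direction $N(v)$. We take all these rays as our family.

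By (3.1), a point $z\in C(v)$ lies outside $Y$ if and only if $v\in\partial h(z)$. In that case $v\in\partial h(z+tN(v))$ for all $t\ge0$. Thus no ray enters $Y$. We also see that $h$ is affine on the part of each ray outside $Y$.

Finally, suppose that a ray of $C(v)$ and a ray of $C(w)$ share a point $z$ which is the vertex of neither. Then $z-\varepsilon N(v)\in C(v)$ for some $\varepsilon>0$, and $z\in C(w)$. Adding the two defining inequalities, we get $\langle N(v),w-v\rangle\ge0$. The linear function $\langle\cdot,w-v\rangle$ is nonpositive on $K(v)$ and vanishes at a relative interior point. So it vanishes on $K(v)$, which gives $K(v)\subset K(w)$. By symmetry the cones are equal, and $N(v)=N(w)$. Hence the rays do not cross.

The last assertion follows from Lemma 3.2, the empty set being trivially ray-shaped. □

From now on, $Y$ is a smooth Jordan domain. The following notion is computed from its boundary alone.

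**Definition 3.4.** Let $z\in Y$, let $e$ be a unit vector, and let $x(s)$ be the first boundary point on the ray from $z$ in the direction $e$. We call $e$ an *exit direction* at $z$ if
$$e=e(\theta)\quad\text{for some }\theta\text{ with }\alpha(s)<\theta<\beta(s).$$
We denote the set of exit directions at $z$ by $S(z)$.

By (2.1), such a ray is transversal to the boundary at $x(s)$. Therefore, the set of pairs $(z,e)$ with $e\in S(z)$ is open.

The next lemma restricts the directions of the rays. Its proof uses the secant map of Hopf [10].

**Lemma 3.5.** *Let $Y$ be ray-shaped, with a family $\mathcal R$ as in Definition 3.1. If a ray of $\mathcal R$ contains $x(s)$, then its direction is $e(\theta)$ with $\alpha(s)\le\theta\le\beta(s)$. Both inequalities are strict if $\mathcal R$ is transversal.*

*Proof.* We first show that if $R\in\mathcal R$ contains boundary points $a$ and $b$, in this order, then $[a,b]\subset\operatorname{bd}Y$. The segment misses $Y$. If the claim fails, we may shorten the segment so that $(a,b)$ misses $\operatorname{cl}Y$. Together with a boundary arc, it then encloses a Jordan domain $W$ disjoint from $\operatorname{cl}Y$.

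Choose $z\in W$ lying neither on the line of $R$ nor on the tangent line of $\operatorname{bd}Y$ at $a$. Let $R'\in\mathcal R$ contain $z$, and let $c$ be its last point in $\operatorname{cl}W$. If $c\in(a,b]$, then $R'$ crosses $R$. If $c=a$, then $R'$ passes transversally through $\operatorname{bd}Y$ after $z$, so it enters $Y$. Otherwise $c$ lies in the open boundary arc. Then a neighborhood of $c$ is contained in $Y\cup\operatorname{cl}W$, and again $R'$ enters $Y$. This proves the claim.

For each $s$, choose a ray of $\mathcal R$ through $x(s)$, including the given ray at the given parameter. As it does not enter $Y$, its direction is $e(\theta_s)$ with $|\theta_s-\varphi(s)|\le\pi/2$. Let $x(s^*)$ be its last boundary point. By the claim, we can choose $s^*$ so that $\varphi$ is constant between $s$ and $s^*$. We show that
$$s<r<s+L\quad\Longrightarrow\quad\varphi(s)=\varphi(r)\ \text{ or }\ \theta_s\le\theta_r.\tag{3.2}$$
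If $r^*\le s^*$, then $\varphi$ is constant on $[s,r]$. If $r^*\ge s^*+L$, then $\varphi$ is constant on $[r,s+L]$, so $\varphi(r)=\varphi(s)+2\pi$. In both cases (3.2) holds. Assume now that $s^*<r^*<s^*+L$.

Let $\Theta(u,t)$ be the continuous argument of $x(t)-x(u)$ for $u<t<u+L$. Extend it to the closed strip, normalized by $\Theta(u,u)=\varphi(u)+\pi/2$. The difference $\Theta(t,u+L)-\Theta(u,t)$ is a constant odd multiple of $\pi$. Applying this twice and using $\varphi(u+L)=\varphi(u)+2\pi$, we obtain
$$\Theta(t,u+L)=\Theta(u,t)+\pi.$$
As $t$ runs from $s^*$ to $s^*+L$, the angle $\Theta(s^*,t)$ goes from $\varphi(s)+\pi/2$ to $\varphi(s)+3\pi/2$. At least one of these values lies in $(\theta_s,\theta_s+2\pi)$. In between, the angle avoids $\theta_s+2\pi\mathbb Z$, because the ray has no boundary point after $x(s^*)$. Hence $\Theta_0=\Theta(s^*,r^*)$ satisfies $\Theta_0>\theta_s$. The same argument at $r^*$ gives $\Theta_0+\pi<\theta_r+2\pi$.

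If $\theta_r<\theta_s$, then $\theta_s<\Theta_0<\theta_r+\pi<\theta_s+\pi$. So $x(r^*)-x(s^*)$ is a combination of $e(\theta_s)$ and $-e(\theta_r)$ with positive coefficients, and the two rays cross. This proves (3.2).

It follows that $\theta_s\le\varphi(r)+\pi/2$ for $r\in[s,s+L)$, and $\theta_s\ge\varphi(r)-\pi/2$ for $r\in(s-L,s]$. These inequalities are strict for a transversal family. The extrema defining $\beta(s)$ and $\alpha(s)$ are attained in these intervals, which gives the lemma. □

The next three lemmas provide the converse. We first choose the normal directions of the convex set to be constructed.

**Lemma 3.6.** *Assume that $\kappa(Y)>-\pi$, $0\in Y$, and $0\in\operatorname{co}S(0)$. Then there are a smooth regular counterclockwise parametrization $y(\theta)$ of $\operatorname{bd}Y$, of period $2\pi$, and angles $\theta_i$, $i\in\mathbb Z$, with $\theta_{i+3}=\theta_i+2\pi$ and $0<\theta_{i+1}-\theta_i<\pi$, such that:*

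(a) *$\langle y'(\theta),\tau(\theta)\rangle>0$ for all $\theta$;*

(b) *the rays $R_\theta=\{y(\theta)+te(\theta)\mid t\ge0\}$, $\theta\in[0,2\pi)$, are pairwise disjoint and meet $\operatorname{cl}Y$ only at their vertices;*

(c) *$y(\theta_i)$ is a positive multiple of $e(\theta_i)$, and for $\theta_i<\theta<\theta_{i+1}$, the point $y(\theta)$ lies in the open convex cone spanned by $e(\theta_i)$ and $e(\theta_{i+1})$;*

(d) *the function $p=\langle y,\tau\rangle$ satisfies $p'(\theta_1)\ne0$.*

*Proof.* The set $S(0)$ contains three vectors whose convex hull has $0$ in its interior. This follows from Carathéodory's theorem unless $S(0)$ contains two opposite vectors. In that case we use openness to replace one of them by two nearby vectors.

Let the corresponding first boundary points be $x(s_i)$, where $s_1<s_2<s_3<s_1+L$ and $s_{i+3}=s_i+L$. Write the directions as $e(\theta_i)$ with $\alpha(s_i)<\theta_i<\beta(s_i)$. The segment $[0,x(s_i)]$, the arc $x([s_i,s_{i+1}])$, and the segment $[x(s_{i+1}),0]$ form a positively oriented simple closed curve. Its exterior angles on the boundary are
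$$\varphi(s_i)-\theta_i+\frac\pi2\quad\text{and}\quad\theta_{i+1}-\varphi(s_{i+1})+\frac\pi2.$$
By Proposition 2.1, its interior angle at $0$ is $\theta_{i+1}-\theta_i$. These three differences are therefore positive and have sum $2\pi$. By the choice of the directions, each is less than $\pi$.

By (2.1), there is $\gamma>0$ such that $\alpha+\gamma<\beta-\gamma$ and $\alpha(s_i)+\gamma<\theta_i<\beta(s_i)-\gamma$. Take a smooth function $\lambda$, affine near each $s_i$, such that $\lambda'>0$, $\lambda(s+L)=\lambda(s)+2\pi$, $\lambda(s_i)=\theta_i$, and
$$\lambda'(s_1)\ne\frac{\cos(\varphi(s_1)-\theta_1)}{\|x(s_1)\|}.$$
The median of $\alpha+\gamma$, $\lambda$, and $\beta-\gamma$ is nondecreasing and equals $\lambda$ near each $s_i$. Convolve it with a narrow even mollifier, and then take a convex combination with $\lambda$ that gives $\lambda$ a small positive weight. We obtain a smooth function $\vartheta$ with
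$$\vartheta'>0,\qquad\alpha<\vartheta<\beta,\qquad\vartheta(s+L)=\vartheta(s)+2\pi,$$
and $\vartheta=\lambda$ near each $s_i$. Put $y=x\circ\vartheta^{-1}$. Then $\langle y',\tau\rangle=\cos(\varphi-\vartheta)/\vartheta'>0$, which is (a). Since $p'=\langle y',\tau\rangle-\langle y,e\rangle$, we also have (d).

The map $\Psi(t,\theta)=y(\theta)+te(\theta)$ has Jacobian $t+\langle y',\tau\rangle>0$ for $t\ge0$. For $z\notin\operatorname{bd}Y$ and large $T$, the number of preimages of $z$ in $(0,T)\times(\mathbb R/2\pi\mathbb Z)$ is the difference of the winding numbers of $\Psi(T,\cdot)$ and $y$ about $z$. It is $0$ for $z\in Y$ and $1$ for $z\notin\operatorname{cl}Y$. The image of $\{t>0\}$ is open, so it also misses $\operatorname{bd}Y$. This proves (b).

In particular, the ray from $0$ in the direction $e(\theta_i)$ meets $\operatorname{bd}Y$ only at $y(\theta_i)$. The open arc from $y(\theta_i)$ to $y(\theta_{i+1})$ thus stays in one of the three sectors cut out by these rays. By (a), it starts in the sector stated in (c). □

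Next, we choose the radius of curvature $\rho$ of the convex set. This is the main step. Put
$$k(a,\theta)=\langle y(\theta)-y(a),\tau(\theta)\rangle,\qquad B_\rho(a,b)=\int_a^bk(a,\theta)\rho(\theta)\,d\theta.$$

**Lemma 3.7.** *In the setting of Lemma 3.6, there is a smooth positive $2\pi$-periodic function $\rho$ such that*
$$\int_0^{2\pi}\rho\,\tau\,d\theta=0,\qquad\int_0^{2\pi}\rho\,p\,d\theta=0,\tag{3.3}$$
*and $B_\rho(a,b)>0$ whenever $b-a\notin2\pi\mathbb Z$.*

*Proof.* Let $q(a,\theta)=k(a,\theta)/(\theta-a)$. This function extends continuously to the diagonal, where it is positive by (a). For either order of $a$ and $b$,
$$B_\rho(a,b)=\int_{\min\{a,b\}}^{\max\{a,b\}}|\theta-a|\,q(a,\theta)\rho(\theta)\,d\theta.\tag{3.4}$$

*Step 1: directions near the $\theta_i$.* By (c), $k(a,\theta_i)=-\langle y(a),\tau(\theta_i)\rangle$, and
$$q(a,\theta_i)>0\qquad(\theta_{i-1}\le a\le\theta_{i+1}).\tag{3.5}$$
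Put
$$I_i=[\theta_i-2\eta,\theta_i+2\eta],\qquad J_i=[\theta_i-\eta,\theta_{i+1}+\eta].$$
Fix $\eta>0$ so small that the $I_i$ are disjoint, each $J_i$ has length less than $\pi$, and
$$q(a,\theta)>0\qquad(a\in J_i,\ \theta\in I_i\cup I_{i+1}).\tag{3.6}$$

*Step 2: one sector.* Fix $i$, let $\bar\theta$ be the midpoint of $J_i$, and put $\xi(\theta)=\langle y(\theta),e(\bar\theta)\rangle$. In the coordinates given by $e(\bar\theta)$ and $\tau(\bar\theta)$, each ray $R_\theta$ with $\theta\in J_i$ is the graph of an affine function on $[\xi(\theta),\infty)$. Its slope increases strictly with $\theta$. By (b), of two such rays, the one with the larger parameter lies strictly above the other wherever both are defined. Comparing $R_\theta$ and $R_a$ at $\xi(a)$, we obtain
$$q(a,\theta)>0\quad\text{if }a,\theta\in J_i\text{ and }\xi(\theta)\le\xi(a).$$
By compactness, there is $\delta>0$ such that $q$ has a positive lower bound on
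$$\{(a,\theta)\in J_i\times J_i\mid\xi(\theta)\le\xi(a)+2\delta\}.$$
Choose $\sigma>0$ such that $|\xi(\theta)-\xi(a)|\le\delta$ for $|\theta-a|\le\sigma$, and let
$$w_i(\theta)=\exp(-K\xi(\theta)),\qquad K>0.$$
Let $a,b\in J_i$ be distinct. If $|b-a|\le\sigma$, then $B_{w_i}(a,b)>0$ by (3.4). Otherwise, we keep in (3.4) the contribution of $|\theta-a|\le\sigma$, and note that the integrand is negative only where $\xi(\theta)>\xi(a)+2\delta$. This gives
$$B_{w_i}(a,b)\ge w_i(a)\bigl(c_1\exp(-K\delta)-c_2\exp(-2K\delta)\bigr),$$
with $c_1,c_2>0$ independent of $a,b,K$. Fix $K$ so large that the right side is positive in all three sectors.

Take smooth functions $\chi_i\ge0$, equal to $1$ on $J_i$ and supported in $(\theta_i-2\eta,\theta_{i+1}+2\eta)$, with $\chi_{i+3}(\theta+2\pi)=\chi_i(\theta)$. The function $w=\sum_i\chi_iw_i$ is smooth, positive, and periodic. By (3.4) and (3.6),
$$B_\rho(a,b)>0\qquad(a,b\in J_i,\ a\ne b)\tag{3.7}$$
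whenever $\varepsilon>0$ and $\rho-\varepsilon w$ is nonnegative and supported in $\bigcup_jI_j$.

*Step 3: the equations (3.3).* Put $M(\theta)=(\tau(\theta),p(\theta))\in\mathbb R^3$. The three directions positively span the plane, and $p(\theta_i)=0$. So there are numbers $m_i=m_{i+3}>0$ such that
$$m_1M(\theta_1)+m_2M(\theta_2)+m_3M(\theta_3)=0.\tag{3.8}$$
Let $\zeta$ be a smooth probability density supported in $[-1,1]$, and put
$$M_\varepsilon(\theta)=\int M(\theta+\varepsilon u)\zeta(u)\,du.$$
Consider the following equation for $(t,n_2,n_3)$:
$$m_1M_\varepsilon(t)+n_2M_\varepsilon(\theta_2)+n_3M_\varepsilon(\theta_3)+\varepsilon\int_0^{2\pi}wM\,d\theta=0.$$
For $\varepsilon=0$, it has the solution $(\theta_1,m_2,m_3)$. The vectors $M'(\theta_1)$, $M(\theta_2)$, and $M(\theta_3)$ are linearly independent by (d). The implicit function theorem gives solutions for small $\varepsilon>0$, which tend to this one as $\varepsilon\to0$.

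Let $\rho_\varepsilon$ be the sum of $\varepsilon w$ and the three corresponding bumps of masses $m_1,n_2,n_3$, extended periodically. For small $\varepsilon$, this function is smooth and positive, and satisfies (3.3) and (3.7). By (3.3), $B_{\rho_\varepsilon}$ is $2\pi$-periodic in each variable.

*Step 4: the remaining pairs.* Suppose that, along a sequence $\varepsilon\to0$, there are $a_\varepsilon<b_\varepsilon<a_\varepsilon+2\pi$ with $B_{\rho_\varepsilon}(a_\varepsilon,b_\varepsilon)\le0$. We may assume that $a_\varepsilon\to a\in(\theta_i,\theta_{i+1}]$ and $b_\varepsilon\to b$. By (3.7), no interval $[\theta_j,\theta_{j+1}]$ contains both $a$ and $b$ modulo $2\pi$. Hence $\theta_{i+1}<b<\theta_{i+3}$, and $b>\theta_{i+2}$ if $a=\theta_{i+1}$.

Along a subsequence, $B_{\rho_\varepsilon}(a_\varepsilon,b_\varepsilon)$ therefore tends to
$$m_{i+1}k(a,\theta_{i+1})+\mu\,m_{i+2}k(a,\theta_{i+2})$$
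for some $\mu\in[0,1]$. If $a=\theta_{i+1}$, then the first term is zero and $\mu=1$. By (3.8), the limit equals
$$(1-\mu)m_{i+1}k(a,\theta_{i+1})-\mu\,m_ik(a,\theta_i).$$
This is positive by (3.5), a contradiction. So $\rho_\varepsilon$ has all the required properties for small $\varepsilon$. □

The last step is an extension and smoothing argument of a standard kind, compare [9].

**Lemma 3.8.** *Let $y(\theta)$ be a smooth regular parametrization of $\operatorname{bd}Y$ by $\mathbb R/2\pi\mathbb Z$. Let $v(\theta)\in\mathbb R^2$ and $\psi(\theta)\in\mathbb R$ be smooth and periodic, with $\psi'=\langle v,y'\rangle$ and $\langle v',y'\rangle>0$. Assume that*
$$\psi(a)>\psi(b)+\langle v(b),y(a)-y(b)\rangle\qquad(b-a\notin2\pi\mathbb Z).\tag{3.9}$$
*Then there is a smooth strongly convex function $f$ on $\mathbb R^2$ with $\nabla f(y(\theta))=v(\theta)$.*

*Proof.* In a tubular neighborhood of $\operatorname{bd}Y$, define
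$$F(y(\theta)+t\nu)=\psi(\theta)+t\langle v(\theta),\nu\rangle+Ct^2,\qquad\nu=\nu(y(\theta)).$$
Then $\nabla F(y)=v$ and $\langle\nabla^2F(y)y',y'\rangle=\langle v',y'\rangle>0$. On the boundary, the last term of $F$ contributes $2C\nu\nu^{T}$ to the Hessian. For large $C$, the Hessian is therefore positive definite there.

Consequently, there are $c>0$ and a compact neighborhood $Z$ of $\operatorname{bd}Y$ such that
$$F(z)\ge F(u)+\langle\nabla F(u),z-u\rangle+c\|z-u\|^2\qquad(z,u\in Z).$$
For nearby points this follows from the Hessian. For the other pairs it follows from (3.9) and compactness.

For $z\in\mathbb R^2$, let $H(z)$ be the maximum of the right side over $u\in Z$. Then $H-c\|\cdot\|^2$ is convex, and $H=F$ on $Z$. The mollifications $H_\varepsilon$ have Hessian at least $2cI$. They converge to $H$ in $C^2$ on compact subsets of $\operatorname{int}Z$. Take a smooth cutoff $\chi$, supported in $\operatorname{int}Z$ and equal to $1$ near $\operatorname{bd}Y$. For small $\varepsilon$, the function $f=\chi H+(1-\chi)H_\varepsilon$ is smooth, has Hessian at least $cI$, and equals $F$ near $\operatorname{bd}Y$. □

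We can now prove the main theorem.

**Theorem 3.9.** *For a smooth Jordan domain $Y$, the following statements are equivalent:*

(i) *$Y=Y(f,A)$ for a convex set $A$ and a $C^2$ $A$-quasiconvex function $f$ on $\mathbb R^2$ whose Hessian is nonsingular on $\operatorname{bd}Y$;*

(ii) *$Y$ is transversally ray-shaped;*

(iii) *$\kappa(Y)>-\pi$, and $S(z)\ne\emptyset$ for every $z\in Y$;*

(iv) *$\kappa(Y)>-\pi$, and $0\in\operatorname{co}S(z)$ for some $z\in Y$;*

(v) *there is a smooth strongly convex function $f$ on $\mathbb R^2$ such that $\nabla f(Y)$ is convex.*

*In (v), the boundary of $\nabla f(Y)$ can be taken to have positive curvature.*

*Proof.* We show that (i) implies (ii). Use the rays of Theorem 3.3 for $g=f^*$ and $U=\operatorname{int}A$. Let $y\in\operatorname{bd}Y$, so that $v_0=\nabla f(y)\in\operatorname{bd}U$. The Hessian at $y$ is positive definite by Lemma 3.2(i). For any unit vector $N\in K(v_0)$, the function $\langle N,\nabla f\rangle$ attains its maximum over $\operatorname{cl}Y$ at $y$. Hence $\nabla^2f(y)N$ is a positive multiple of $\nu(y)$, which gives the usual obliqueness inequality
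$$\langle N,\nu(y)\rangle>0.\tag{3.10}$$
It remains to show that $y\in C(v)$ implies $v=v_0$. We have $v\in\partial h(y)$, and $\nabla f(z)\in\partial h(z)$ for $z\in Y$. Thus $\langle\nabla f(z)-v,z-y\rangle\ge0$. Letting $z\to y$ along all inward directions, we get $v-v_0=\mu\nu(y)$ with $\mu\ge0$. Since $\langle N,v-v_0\rangle\le0$, (3.10) gives $\mu=0$.

Statement (ii) implies (iii) by Lemma 3.5 and (2.1), because the rays cover both $\operatorname{bd}Y$ and $Y$.

Assume (iii). At boundary points, put $S(x(s))=\{e(\theta)\mid\alpha(s)<\theta<\beta(s)\}$. For every $z\in\operatorname{cl}Y$, the set $S(z)$ is nonempty, and each of its elements belongs to $S(z')$ for all nearby $z'\in\operatorname{cl}Y$. A partition of unity gives a continuous vector field $W(z)\in\operatorname{co}S(z)$ on $\operatorname{cl}Y$. It points strictly outward on the boundary, so it has winding number one there. Hence it vanishes somewhere in $Y$, which is (iv).

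Assume (iv), and translate the point $z$ to the origin. Take $y$ and $\rho$ from Lemmas 3.6 and 3.7, and put
$$v(\theta)=\int_0^\theta\rho(t)\tau(t)\,dt,\qquad\psi(\theta)=\int_0^\theta\langle v(t),y'(t)\rangle\,dt.$$
Both are periodic by (3.3) and integration by parts. The closed curve $v$ has unit tangent $\tau(\theta)$ and radius of curvature $\rho(\theta)>0$. So it bounds an open convex set $U$. We have $\langle v',y'\rangle>0$, and differentiation in $b$ shows that
$$\psi(a)-\psi(b)-\langle v(b),y(a)-y(b)\rangle=B_\rho(a,b).$$
Lemma 3.8 gives a smooth strongly convex function $f$ with $\nabla f(\operatorname{bd}Y)=\operatorname{bd}U$. Since $\nabla f$ is a diffeomorphism of the plane, $\nabla f(Y)=U$. This proves (v) and the final assertion.

Lastly, (v) implies (i) with $A=\nabla f(Y)$. □

Under two mild restrictions on the boundary, the regularity of the function plays no role.

**Theorem 3.10.** *Let $Y$ be a smooth Jordan domain with finitely many inflections and $\kappa(Y)\ne-\pi$. Then statements (i)–(v) of Theorem 3.9 are equivalent to each of the following:*

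(vi) *$Y=Y(f,A)$ for a convex set $A$ and a $C^1$ $A$-quasiconvex function $f$ on $\mathbb R^2$;*

(vii) *$Y=\partial g(U)$ for a real-valued convex function $g$ on a bounded open convex set $U$;*

(viii) *$Y$ is ray-shaped.*

*Proof.* Clearly (i) implies (vi). Lemma 3.2 gives (vii) from (vi), and Theorem 3.3 gives (viii) from (vii). We prove that (viii) implies (iii).

By Lemma 3.5 and (2.1), $\kappa(Y)\ge-\pi$. Hence $\kappa(Y)>-\pi$, and $\alpha<\beta$. Let $z\in Y$. A ray of the family through $z$ first meets the boundary at some $x(s)$, with direction $e(\theta)$ and $\alpha(s)\le\theta\le\beta(s)$. If both inequalities are strict, we are done. After a reflection, it suffices to treat $\theta=\beta(s)$.

Suppose first that $\theta<\varphi(s)+\pi/2$. Then the ray is transversal at $x(s)$, and $\beta$ is constant near $s$. Hence $e(\theta')\in S(z)$ for $\theta'$ slightly less than $\theta$.

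Suppose next that $\theta=\varphi(s)+\pi/2$. Choose coordinates with $x(s)=0$ and $e(\theta)=(1,0)$. Near $0$, the domain lies above the graph of a function $u$ with $u(0)=u'(0)=0$. Since $[z,0)\subset Y$, we have $u<0$ just to the left of $0$. On a small interval there, $u'$ is monotone, so it is nonnegative. Thus $\varphi\ge\varphi(s)$, and hence $\beta=\theta$, on a left neighborhood of $s$.

For $\theta'$ slightly less than $\theta$, the ray from $z$ in the direction $e(\theta')$ passes below $0$. Its first boundary point $x(s')$ satisfies $s'<s$, and $s'\to s$ as $\theta'\to\theta$. Therefore $\alpha(s')<\theta'<\beta(s')$, and $S(z)\ne\emptyset$. □

## 4. Discussions and applications

In this section, we answer the question of [12] and show that the condition on exit directions is a separate obstruction. We then apply the results to optimal transport and examine dimension three.

### 4.1. Convexity of $Y(f,A)$

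Let $A$ be convex, and let $f$ be a $C^1$ $A$-quasiconvex function. If $n=1$, then $Y(f,A)$ is an interval. Indeed, let $a<z<b$ with $a,b\in Y(f,A)$. By Lemma 3.2(i), the quasiconvex function $t\mapsto f(t)-f'(a)t$ has a global minimum at $a$, so it is nondecreasing to the right of $a$. Hence $f'(z)\ge f'(a)$. Similarly $f'(z)\le f'(b)$, and so $z\in Y(f,A)$.

In all other dimensions, the answer is negative.

**Example 4.1.** For $n\ge2$, let $f(x)=\|x\|^2+\sin x_1\sin x_2$ and $A=\{v\mid v_1\le0\}$. The function $f$ is strongly convex. The set $Y(f,A)$ meets the $x_2$-axis in $\{\sin x_2<0\}$, so it is not convex.

### 4.2. Comparison with close-to-convexity

The inequality $\kappa(Y)>-\pi$ is the strict form of Kaplan's condition. For domains with an axis of symmetry, nothing else is needed.

**Corollary 4.2.** *Let $Y$ be a smooth Jordan domain which is symmetric about a line. Then $Y$ satisfies the statements of Theorem 3.9 if and only if $\kappa(Y)>-\pi$.*

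*Proof.* Only sufficiency needs proof. The axis meets the boundary orthogonally at exactly two points, and the open segment between them lies in $Y$. Choose coordinates so that one of these points is $x(0)$ and $\varphi(0)=0$. By symmetry, $\varphi(-s)=-\varphi(s)$. Hence $2\varphi(s)\ge\kappa(Y)>-\pi$ for $s\ge0$, and $\alpha(0)<0<\beta(0)$.

The same argument applies at the other point. Both directions of the axis are therefore exit directions at every point of the open segment, and (iv) holds. □

Without symmetry, Kaplan's condition is insufficient. The following domain has the shape of a circular saw.

**Example 4.3.** Let $r(t)=2+\cos30t$, and let $Y$ be enclosed by
$$y(t)=\tau(t)+r(t)e(t).$$
The map $(t,r)\mapsto\tau(t)+re(t)$ is a diffeomorphism of $(\mathbb R/2\pi\mathbb Z)\times(0,\infty)$ onto the exterior of the closed unit disc. Hence $y$ is a real analytic Jordan curve, running counterclockwise around $0$.

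Using $t$ in place of arclength, we have $y'=(r'-1)e+r\tau$, and
$$\varphi(t)=t+\arctan\frac{1-r'(t)}{r(t)}.$$
Since $|\varphi(t)-t|<\pi/2$, we get $\kappa(Y)>-\pi$ and $\alpha(t)>t-\pi$. Every interval $[t,t+\pi/15]$ contains a point where $r=2$ and $r'=30$. Therefore
$$\beta(t)\le t+\frac\pi{15}+\arctan\frac2{29}<t+0.28.$$
On the other hand, $y(t)$ has the argument $t+\arctan(1/r(t))$, which lies in $[t+0.32,t+\pi/4]$. Thus $S(0)=\emptyset$. By Theorem 3.10, $Y$ is not ray-shaped, and it is not of the form (1.1) for any convex $A$ and $C^1$ $A$-quasiconvex $f$.

### 4.3. Continuity of optimal transport maps

We say that $Y$ is *continuously reachable* if there are a bounded open convex set $U$ and probability densities on $U$ and $Y$, bounded away from zero and infinity, for which the optimal map from $U$ to $Y$ for the quadratic cost is continuous on $U$.

**Theorem 4.4.** *Let $Y$ be a smooth Jordan domain.*

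(i) *If $Y$ is continuously reachable, then it is ray-shaped.*

(ii) *If $Y$ is transversally ray-shaped, then it is continuously reachable. The density on $\operatorname{cl}Y$ can be any smooth positive probability density, and the optimal map can be taken to be a smooth diffeomorphism of $\operatorname{cl}U$ onto $\operatorname{cl}Y$.*

(iii) *If $Y$ has finitely many inflections and $\kappa(Y)\ne-\pi$, then it is continuously reachable if and only if $\kappa(Y)>-\pi$ and every point of $Y$ has an exit direction.*

*Proof.* We prove (i). By Proposition 2.2, the continuous optimal map is the gradient of a $C^1$ convex function $g$ on $U$. As the densities are positive, $Y_0=\nabla g(U)$ is a dense subset of $\operatorname{cl}Y$. The bounds on the densities give $|\nabla g(E)|\ge\lambda|E|$ for some $\lambda>0$ and all Borel sets $E\subset U$.

By Proposition 2.3, $\nabla g$ is injective. So $Y_0$ is open by invariance of domain, and it is a connected dense subset of $Y$. It is ray-shaped by Theorem 3.3.

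Suppose that one of its rays enters $Y$. After a point outside $Y$, this ray misses $Y_0$. It therefore contains a chord of $Y$, with both endpoints on $\operatorname{bd}Y$, which misses $Y_0$. The chord divides $Y$ into two nonempty open sets. This contradicts the connectedness and density of $Y_0$. Hence the same rays show that $Y$ is ray-shaped.

For (ii), take $f$ from Theorem 3.9(v), put $U=\nabla f(Y)$, and push the given density forward by $\nabla f$. The resulting density is smooth and positive on $\operatorname{cl}U$. The inverse map $\nabla f^*$ is optimal by Proposition 2.2.

Statement (iii) follows from (i), (ii), and Theorem 3.10. □

By Lemma 3.5, statement (i) contains the curvature obstruction of [6] for smooth targets. Example 4.3 is not detected by that obstruction. Nevertheless, the optimal map onto this domain is discontinuous for every bounded convex source and all densities bounded away from zero and infinity.

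### 4.4. Dimension three

In space, rays can interlock without crossing. For this reason, the converse of Theorem 3.3 fails.

**Theorem 4.5.** *There is a ray-shaped bounded domain $Y\subset\mathbb R^3$ with smooth boundary which is not of the form $\partial g(U)$ for any real-valued convex function $g$ on a bounded open convex set $U$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. The diffeomorphism
$$\Phi(w,t)=((1+\mathrm it)w,t)$$
maps vertical lines to straight lines. Let $w_1=0$, $w_2=1$, and $w_3=\mathrm i$. The directions $(\mathrm iw_j,1)$ of the corresponding lines are linearly independent. Fix $T$ so large that the convex hull of the six points $\Phi(w_j,\pm T)$ contains the ball of radius $3$ about $0$.

For small $\varepsilon>0$, choose a smooth function $q$ on $\mathbb C$ which is positive on $\{|w|<2\}$, equals $4-|w|^2$ for $|w|\ge3/2$, and satisfies
$$q(w_j)<T^2,\qquad q>9T^2\ \text{ on }\{|w-w_j|=\varepsilon\}.$$
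Let
$$Y=\Phi\bigl(\{(w,t)\mid(t+2T)^2<q(w)\}\bigr).$$
This is a bounded domain with smooth boundary. The images of the upward and downward vertical rays with vertices on $\{t=-2T\}$ show that it is ray-shaped.

Suppose that $Y=\partial g(U)$, and take $h$ from the proof of Theorem 3.3. The point $a_j=\Phi(w_j,-T)$ lies outside $Y$. So it is the vertex of a ray which misses $Y$ and on which $h$ is affine. The bottom and the side of the tube
$$\Phi\bigl(\{|w-w_j|\le\varepsilon,\ -2T\le t\le T\}\bigr)$$
lie in $Y$. Hence this ray reaches a point $b_j$ on the top of the tube.

If $\varepsilon$ was chosen small enough, the vectors $b_j-a_j$ are linearly independent. Moreover, the convex hull $P$ of the points $a_j,b_j$ contains in its interior the three midpoints $(a_j+b_j)/2$ and the point $(\varepsilon,0)\in Y$.

There is a linear function $\ell$ such that $h-\ell$ is constant on each of the three segments $[a_j,b_j]$. The maximum of the convex function $h-\ell$ over $P$ is the largest of these constants, so it is attained at an interior point. Thus $h$ is affine on $P$. But $\operatorname{int}P$ contains points both in $Y$ and outside $Y$, which contradicts (3.1). □

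**Remark 4.6.** Three questions are not settled here. We have no characterization for $n\ge3$, and none for a prescribed set $A$. In the plane, we do not know whether (vi)–(viii) remain equivalent for smooth Jordan domains with $\kappa(Y)=-\pi$ or with infinitely many inflections. Theorem 3.9 does cover these domains.
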